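# A Short Proof of the Central Limit Theorem for Differentially Private Query Answering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding noise is the standard way to release a vector of statistics with differential privacy. Dong, Su and Zhang proved that in high dimensions, under two conditions on a log-concave noise, this mechanism has nearly the privacy of the Gaussian mechanism in most directions. We give a short, self-contained proof of their theorem by studying the Bayes risk of the adversary in place of the ROC function. The Bayes risk is linear in the law of the privacy loss, so no quantile function has to be estimated. It also responds only to an $L^2$ error in that law, so Sudakov's theorem on typical projections can be replaced by an elementary identity for mean distances. Its monotonicity in the length of the shift is a pointwise inequality. The resulting error bound is explicit and is linear in the approximation errors.

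## 1 Introduction

Differential privacy [DMNS06] limits what the output of an algorithm can reveal about one person. For a query $f$ with values in $\mathbb R^n$, the basic private algorithm releases
$$M(D)=f(D)+tX,$$
where $D$ is the dataset, $X$ is a noise vector and $t>0$ is a scale. When $n=1$, the shape of the noise matters a great deal: Laplace and Gaussian noise give quite different guarantees. Dong, Su and Zhang [DSZ21] discovered that the difference fades as $n$ grows. Suppose that $f$ has $\ell_2$-sensitivity 1, and that $X$ has a log-concave density proportional to $e^{-\varphi}$ with Fisher information matrix $\mathcal I$.

**Theorem 1.1** ([DSZ21]; informal version of Theorem 3.1 and Corollary 3.2). *Take $t=\mu^{-1}\sqrt{\|\mathcal I\|_2}$. Under regularity conditions on $\varphi$, the privacy of $M$ converges to $\mu$-Gaussian differential privacy as $n\to\infty$, once a vanishing fraction of the directions of $f(D')-f(D)$ is discarded.*

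The original proof writes the ROC function of $M$ as a distribution function composed with a quantile function. It approximates both uniformly by quoting Sudakov's theorem, and carries the errors through the composition with a Hölder estimate for the Gaussian ROC function. A further argument, which translates optimal rejection regions, deals with differences shorter than 1. This raises two questions.

- **(Q1)** Is there a description of privacy in which errors can be transferred, and shifts compared, directly?
- **(Q2)** How much high-dimensional probability does the theorem need?

For (Q1), we use the Bayes risk, which is the Legendre dual of the ROC function. It is the distribution function of the privacy loss averaged against the kernel $e^{-s}$. This also settles (Q2). The kernel is square integrable, so we need to approximate distribution functions only in $L^2$. The mean squared $L^2$ error over all directions can be computed exactly. It tends to zero because two independent isotropic vectors of length about $\sqrt n$ are about $\sqrt{2n}$ apart.

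The entire proof of the main theorem is Lemma 2.1 together with Section 4.

**Related work.** The theorem and its hypotheses are from [DSZ21], which contains the only earlier proof we know of. We keep its idea of comparing the privacy loss with a linear projection of $\nabla\varphi(X)$. The table shows what changes.

| Task | [DSZ21] | This paper |
|---|---|---|
| Describe privacy | Quantile formula involving both $v$ and $-v$ (Lemma B.1) | Linear formula involving only $v$ |
| Treat most directions | Sudakov's theorem, quoted (Lemma B.2) | Identity (7), proved here |
| Transfer the error | Hölder continuity (Lemmas B.3–B.5) | Cauchy–Schwarz |
| Treat shorter shifts | Translation of optimal tests (Lemma 3.5) | Pointwise inequality |

The tools are known individually, and our contribution is to combine them. The duality between ROC functions and privacy profiles is developed in [DRS22], and Bayes errors are used to compare mechanisms in [KKB+24]. Writing the privacy profile in terms of the privacy loss is standard [Ste22], and the exponential kernel appears in [CJS24, Theorem 3.2]. Related monotonicity statements are proved in [Vin22] for one dimension and in [WBP26] for a family of spherical noises. The latter paper is mainly about a different question, the asymptotic optimality of Gaussian noise.

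Normality of typical projections goes back to [Sud78, DF84]; see [DZ11] for the method of two independent copies. Identity (7) is the projection formula for the energy distance [BF04, SR13]. Bobkov, Chistyakov and Götze [BCG23] relate the same mean $L^2$ error to Euclidean distances by Fourier methods, and obtain much finer estimates than our Lemma 4.1.

## 2 ROC Functions and the Bayes Risk

**ROC function.** An adversary sees one sample and tests whether it came from $P$ or from $Q$. The ROC function records the least type II error at each level $\alpha\in[0,1]$:
$$T[P,Q](\alpha)=\inf\{Q(A^c):P(A)\le\alpha\}.$$
The Gaussian ROC function is $G_\mu=T[N(0,1),N(\mu,1)]$. Explicitly, $G_\mu(\alpha)=\Phi(-\Phi^{-1}(\alpha)-\mu)$, where $\Phi$ is the standard normal distribution function. A mechanism is $\mu$-Gaussian differentially private if $T[M(D),M(D')]\ge G_\mu$ for all neighboring $D,D'$ [DRS22].

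Let $X$ have density $g\propto e^{-\varphi}$ with $\varphi:\mathbb R^n\to\mathbb R$, and write $T_u=T[X,X+u]$. If $M(D)=f(D)+X$, then $T[M(D),M(D')]=T_{f(D')-f(D)}$.

**Bayes risk.** For $u\ne0$ and $\lambda>0$, define
$$B_u(\lambda)=\int\min\{g(x-u),\lambda g(x)\}\,dx=\int\min\{g(x),\lambda g(x+u)\}\,dx. \tag{1}$$
Let $F_u$ be the distribution function of the *privacy loss* $L_u=\varphi(X+u)-\varphi(X)$.

**Lemma 2.1.** *For $\alpha\in[0,1]$ and $\lambda>0$,*
$$T_u(\alpha)=\sup_{\lambda>0}\{B_u(\lambda)-\lambda\alpha\},\qquad B_u(\lambda)=\int_0^\infty F_u(\log\lambda+s)\,e^{-s}\,ds. \tag{2}$$

*Proof.* The first formula is the Neyman–Pearson argument. If $\mathbb P(X\in A)\le\alpha$, then
$$\mathbb P(X+u\notin A)+\lambda\alpha\ \ge\ \int_{A^c}g(x-u)\,dx+\lambda\int_A g(x)\,dx\ \ge\ B_u(\lambda).$$
For $0<\alpha<1$, let $\lambda$ be a $(1-\alpha)$-quantile of $g(X-u)/g(X)$. Let $A$ consist of the points where $g(x-u)>\lambda g(x)$, together with the ties satisfying $u^Tx>h$. Choose $h\in[-\infty,\infty]$ so that $\mathbb P(X\in A)=\alpha$. Then both inequalities are equalities. At $\alpha=0$ both sides of the formula equal 1, and at $\alpha=1$ both equal 0.

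For the second formula, (1) gives $B_u(\lambda)=\mathbb E\min\{1,\lambda e^{-L_u}\}$, and
$$\min\{1,\lambda e^{-L_u}\}=\int_0^\infty \mathbf 1\{L_u\le\log\lambda+s\}\,e^{-s}\,ds.\qquad\square$$

For standard normal noise on the line and the shift $\mu>0$, the ROC function is $G_\mu$ and the privacy loss is $N(\mu^2/2,\mu^2)$. Write $\Phi_\mu$ for the distribution function of this loss. Comparing the two instances of (2) gives
$$\|T_u-G_\mu\|_\infty\le\sup_{y\in\mathbb R}\left|\int_0^\infty(F_u-\Phi_\mu)(y+s)\,e^{-s}\,ds\right|. \tag{3}$$

## 3 Central Limit Theorem

We begin with the normalized statement and then give the version with a general scale. Following [DSZ21], let $\mathfrak F_n$ be the class of even convex functions $\varphi:\mathbb R^n\to\mathbb R$ such that $e^{-\varphi}$ is integrable and both $X$ and $\nabla\varphi(X)$ have finite second moments. For $\varphi_n\in\mathfrak F_n$, denote the noise, its score and its Fisher information by
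$$X_n,\qquad Y_n=\nabla\varphi_n(X_n),\qquad \mathcal I_n=\mathbb E\,Y_nY_n^T.$$
Let $f_n$ have $\ell_2$-sensitivity 1, and set $M_n(D)=f_n(D)+X_n$. We write $\sigma$ for the uniform probability measure on $S^{n-1}$ and $\mathbb E_v$ for the average over $v\sim\sigma$.

**Theorem 3.1** ([DSZ21, Theorem 3.1]). *Suppose that $\mathcal I_n=I$ and that conditions (D1) and (D2) below hold. Then there are positive numbers $c_n\to0$ and sets $E_n\subseteq S^{n-1}$ with $\sigma(E_n)>1-c_n$ such that*
$$\|T_v-G_1\|_\infty\le c_n\quad\text{and}\quad T_{rv}\ge T_v\qquad\text{for all }v\in E_n,\ 0<r\le1. \tag{4}$$
*Call a neighboring pair $D,D'$ retained if the direction of $f_n(D')-f_n(D)$ lies in $E_n$. Every retained pair satisfies $T[M_n(D),M_n(D')]\ge G_1-c_n$. If the sensitivity of $f_n$ over the retained pairs is still 1, then*
$$\Big\|\inf_{D,D'\text{ retained}}T[M_n(D),M_n(D')]-G_1\Big\|_\infty\le c_n. \tag{5}$$

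In the conditions, $\mathrm{KS}$ denotes the supremum distance between distribution functions.

- **(D1)** $\mathrm{KS}\big(L_v-\tfrac12v^T\mathcal I_nv,\ v^TY_n\big)\to0$ in probability over $v\sim\sigma$.
- **(D2)** $\|Y_n\|_2/\sqrt n\to1$ in probability.

**Remark 1.** The proviso before (5) is implicit in [DSZ21], whose proof lets $f_n(D')-f_n(D)$ range over all $rv$ with $v\in E_n$ and $r\le1$. It cannot be omitted. Take $\varphi_n(x)=\|x\|_1$ and a query whose only values are $0$ and $e_1$. Whatever $E_n$ is, either no pair is retained or the infimum is the ROC function of one-dimensional Laplace noise.

**Corollary 3.2** ([DSZ21, Corollary 3.2]). *Suppose that $\tilde\varphi_n(x)=\varphi_n(\|\mathcal I_n\|_2^{-1/2}x)$ satisfies (D1) and (D2), and that $\mathcal I_n/\|\mathcal I_n\|_2-I\to0$ in operator norm. Fix $\mu>0$ and let $t_n=\mu^{-1}\sqrt{\|\mathcal I_n\|_2}$. Then the conclusions of Theorem 3.1 hold for the noise $t_nX_n$, with $G_\mu$ in place of $G_1$.*

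The principal examples are powers of $\ell_p$ norms.

**Lemma 3.3** ([DSZ21, Lemma 3.3]). *Fix $p,q\in[1,\infty)$ and let $J=p^{2-2/p}\,\Gamma(2-\frac1p)/\Gamma(\frac1p)$. For any positive $b_n\to\sqrt J$, the functions*
$$\varphi_n(x)=q^{-1}n^{1-q/p}\,\|x/b_n\|_p^q$$
*satisfy (D1) and (D2), and $\mathcal I_n=(1+o(1))I$.*

The corollary and the lemma are proved in the appendices. Neither is used in the proof of Theorem 3.1.

## 4 Proof of Theorem 3.1 via the Bayes Risk

*Proof of Theorem 3.1.* For a unit vector $v$, let $H_v$ be the distribution function of $v^TY_n$. Since $\Phi_1(y)=\Phi(y-\frac12)$,
$$(F_v-\Phi_1)(y)=\big[F_v(y)-H_v(y-\tfrac12)\big]+(H_v-\Phi)(y-\tfrac12).$$
Insert this in (3). Bound the first term by its supremum and apply Cauchy–Schwarz to the second. The $L^1$ and $L^2$ norms of $e^{-s}$ on $(0,\infty)$ are at most 1, so
$$\|T_v-G_1\|_\infty\ \le\ \mathrm{KS}\big(L_v-\tfrac12,\ v^TY_n\big)+\|H_v-\Phi\|_{L^2(\mathbb R)}. \tag{6}$$
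We use two lemmas, proved just below.

**Lemma 4.1.** *If $\|\mathcal I_n\|_2$ is bounded and (D2) holds, then $\mathbb E_v\|H_v-\Phi\|_{L^2}^2\to0$.*

**Lemma 4.2.** *If $\varphi$ is convex, then $T_{ru}\ge T_u$ for all $u\neq0$ and $0<r\le1$.*

By (D1) and Lemma 4.1, the right side of (6) tends to zero in probability over $v$. Hence there are positive $c_n\to0$ such that it is at most $c_n$ on a set $E_n$ with $\sigma(E_n)>1-c_n$. With Lemma 4.2, this proves (4), and therefore the lower bound for every retained pair.

For the upper bound in (5), fix $n$ and take retained differences $r_kv_k$ with $v_k\in E_n$ and $r_k\to1$. By (1), (2) and the continuity of translation in $L^1$,
$$\|T_{r_kv_k}-T_{v_k}\|_\infty\le\|g(\cdot+(1-r_k)v_k)-g\|_{L^1}\to0.$$
Since $T_{v_k}\le G_1+c_n$, the infimum in (5) is at most $G_1+c_n$. $\square$

*Proof of Lemma 4.1.* Independent integrable real variables $\xi,\eta$ with distribution functions $F,G$ satisfy
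$$\mathbb E|\xi-\eta|=\int_{\mathbb R}\big[F(1-G)+G(1-F)\big],$$
because the integrand at $y$ is the probability that $y$ separates $\xi$ from $\eta$. Let $Y,Y'$ be copies of $Y_n$ and let $Z,Z'$ be standard Gaussian vectors in $\mathbb R^n$, all independent. Three applications of the formula give
$$\|H_v-\Phi\|_{L^2}^2=\mathbb E|v^T(Y-Z)|-\tfrac12\mathbb E|v^T(Y-Y')|-\tfrac12\mathbb E|v^T(Z-Z')|.$$
By rotation invariance, $\mathbb E_v|v^Tw|=\kappa_n\|w\|_2$, where $\kappa_n=\mathbb E_v|v_1|\le n^{-1/2}$. Therefore
$$\mathbb E_v\|H_v-\Phi\|_{L^2}^2=\kappa_n\Big(\mathbb E\|Y-Z\|_2-\tfrac12\mathbb E\|Y-Y'\|_2-\tfrac12\mathbb E\|Z-Z'\|_2\Big). \tag{7}$$

Let $(U,V)$ be any of these three pairs. By independence,
$$\mathbb E(U^TV)^2=\operatorname{Tr}\big(\mathbb E[UU^T]\,\mathbb E[VV^T]\big)=O(n),$$
so $U^TV/n\to0$ in probability. Also $\|U\|_2^2/n$ and $\|V\|_2^2/n$ tend to 1 in probability, by (D2) or the law of large numbers. Thus $\|U-V\|_2/\sqrt n\to\sqrt2$ in probability. Its second moment is bounded, so its mean also tends to $\sqrt2$. The bracket in (7) is therefore $o(\sqrt n)$. $\square$

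*Proof of Lemma 4.2.* Convexity of $\varphi$ gives $g(x\pm ru)\ge\min\{g(x),g(x\pm u)\}$. Hence
$$\min\{g(x-ru),\lambda g(x)\}\ge\min\{g(x-u),\lambda g(x)\}\quad\text{if }\lambda\le1,$$
$$\min\{g(x),\lambda g(x+ru)\}\ge\min\{g(x),\lambda g(x+u)\}\quad\text{if }\lambda\ge1.$$
By (1), $B_{ru}\ge B_u$. By (2), $T_{ru}\ge T_u$. $\square$

## 5 Conclusions and Future Work

The central limit theorem for noise addition follows from inequality (6) and identity (7), both of which hold in every dimension. Each hypothesis is used once. Condition (D1) controls the first term of (6), condition (D2) controls the three distances in (7), and log-concavity compares shifts of different lengths. The symmetry of the noise is never used.

Rates for the two terms of (6) pass to the ROC function without loss. Estimates of the second term are available in [BCG23]. It would be useful to have equally general estimates of the first.

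## Appendices Overview

Appendix A proves Corollary 3.2, and Appendix B proves Lemma 3.3. Both use the following consequence of monotonicity: distribution functions that converge to a continuous distribution function, either pointwise or in $L^2$, converge uniformly. We omit the index $n$ where possible.

## A Proof of Corollary 3.2

If (D1) were assumed for shifts of length $\mu$, the corollary would follow by rescaling the argument of Section 4. As stated in [DSZ21], it assumes (D1) only for shifts of length 1. The passage between the two lengths is not spelled out there, and the next lemma supplies it. Differentiating the measure of a translated set, as we do in its proof, is a technique from the study of shift inequalities; compare [Bob99].

**Lemma A.1.** *Let $\varphi_n\in\mathfrak F_n$, let $v=v_n$ be unit vectors, and put $S=v^TY_n$. Suppose that $\mathbb ES^2\le1$, that $S$ converges in law to $N(0,1)$, and that $\|T_v-G_1\|_\infty\to0$. Then $L_{\mu v}=\mu S+\mu^2/2+o_P(1)$ for every fixed $\mu>0$.*

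*Proof of Corollary 3.2.* Let $T_u$, $L_u$ and $H_v$ refer to $\tilde\varphi_n$. Then $T[t_nX_n,t_nX_n+u]=T_{\mu u}$. The Fisher information $\tilde{\mathcal I}_n$ of $\tilde\varphi_n$ has norm 1, and $v^T\tilde{\mathcal I}_nv=1+o(1)$ uniformly in unit vectors $v$. Replacing $\frac12$ by $\frac12v^T\tilde{\mathcal I}_nv$ in the derivation of (6) adds only $o(1)$, since $\Phi$ is Lipschitz. We thus obtain sets $E_n$ with $\sigma(E_n)\to1$ on which both $\|T_v-G_1\|_\infty$ and $\|H_v-\Phi\|_{L^2}$ tend to zero uniformly.

For every sequence $v_n\in E_n$, Lemma A.1 shows that $L_{\mu v_n}$ converges in law to $N(\mu^2/2,\mu^2)$. By (3), $\|T_{\mu v_n}-G_\mu\|_\infty\to0$. The sequence was arbitrary, so the convergence is uniform on $E_n$. Choose $c_n\to0$ larger than both this uniform error and $1-\sigma(E_n)$. Shorter shifts and the infimum are handled as in Section 4. $\square$

*Proof of Lemma A.1.* Let $s(x)$ be the right derivative of $\varphi$ at $x$ in the direction $v$, so that $S=s(X)$ almost surely. Put $C_t=\{x:s(x)>t\}$. For sequences of Borel sets, write $U\approx V$ if $\mathbb P(X\in U\triangle V)\to0$.

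**Step 1: optimal tests are nearly score tests.** Fix $t\in\mathbb R$. Let $A$ be the optimal region constructed in Lemma 2.1 for the shift $v$ and the level $\Phi(-t)$. By convexity, $g(x-v)/g(x)$ is nondecreasing in the direction $v$. Hence the sets $A-rv$ increase with $r$. Define
$$a(r)=\mathbb P(X\in A-rv),\qquad b(r)=\Phi(r-t).$$
Then $a(0)=b(0)$, and $a(1)\to b(1)$ by hypothesis. Writing $a(r)=\int_Ag(x-rv)\,dx$ and using Fubini's theorem, we see that $a$ is absolutely continuous, with
$$a'(r)=\mathbb E\big[S\,\mathbf 1\{X\in A-rv\}\big]\quad\text{a.e.}$$
In particular $|a'|\le1$.

Let $\tau=t-r$ and $Z\sim N(0,1)$. Then
$$a'=\tau a+\mathbb E(S-\tau)_+-d,\qquad b'=\tau b+\mathbb E(Z-\tau)_+,\qquad b''=\tau b',$$
where
$$d(r)=\mathbb E\big[|S-\tau|\,\mathbf 1\{X\in(A-rv)\triangle C_\tau\}\big]\ge0.$$
Integrating the derivative of $(a-b)/b'$ gives
$$\frac{a(1)-b(1)}{b'(1)}=\int_0^1\frac{\mathbb E(S-\tau)_+-\mathbb E(Z-\tau)_+-d(r)}{b'(r)}\,dr.$$
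The difference of expectations is at most 2 in absolute value, and tends to zero by uniform integrability. The function $b'$ is fixed, positive and continuous. Hence $\int_0^1d(r)\,dr\to0$.

Let $m(r)=\mathbb P(X\in(A-rv)\triangle C_{t-r})$. For every $\varepsilon>0$,
$$m(r)\le d(r)/\varepsilon+\mathbb P(|S-\tau|\le\varepsilon),$$
so $\int_0^1m(r)\,dr\to0$. Both $A-rv$ and $C_{t-r}$ increase with $r$, so $|m(r)-m(r')|\le2|r-r'|+o(1)$ uniformly. It follows that $m(r)\to0$ for every $r\in[0,1]$. In other words,
$$A-rv\approx C_{t-r}\qquad(0\le r\le1). \tag{8}$$

**Step 2: iteration.** For $0<r\le1$ and any Borel set $U$, Lemma 4.2 gives
$$\mathbb P(X+rv\in U)\le1-T_v\big(\mathbb P(X\in U)\big)\le1-G_1\big(\mathbb P(X\in U)\big)+o(1).$$
Since $G_1$ is continuous and $G_1(0)=1$, translation by $-rv$ preserves the relation $\approx$. Using (8) at $0$ and at $r$, we get $C_t-rv\approx C_{t-r}$. This holds for every $t$, so finitely many repetitions extend it to every fixed $r\ge0$.

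Thus, for each $t$, the events $\{s(X+rv)>t\}$ and $\{S+r>t\}$ differ with vanishing probability. Since $S$ is tight, letting $t$ range over a fine finite grid yields $s(X+rv)=S+r+o_P(1)$. Finally,
$$L_{\mu v}=\int_0^\mu s(X+rv)\,dr,$$
and the integrand is nondecreasing in $r$. Its upper and lower Riemann sums with $k$ equal steps are $\mu S+\frac{\mu^2}{2}\pm\frac{\mu^2}{2k}+o_P(1)$. As $k$ is arbitrary, the lemma follows. $\square$

## B Proof of Lemma 3.3

Let $N(x)=n^{-1/p}\|x\|_p$. We first study the unscaled function $\varphi=\frac nqN^q$ and its noise $X$.

**Reduction to independent coordinates.** Let $W$ have independent coordinates with density proportional to $e^{-|w|^p/p}$. Put $\psi(w)=\operatorname{sgn}(w)|w|^{p-1}$, applied coordinatewise to vectors. A Gamma integral gives $\mathbb E\psi(W_1)^2=J$.

We use the polar decomposition, as in [SZ90] and [DSZ21]. The densities of $X$ and $W$ are both functions of $N$. We may therefore write $X=N(X)\Theta$ and $W=N(W)\Theta$, with one vector $\Theta$ independent of both radii. The variables $\frac nqN(X)^q$ and $\frac npN(W)^p$ have Gamma laws with shapes $n/q$ and $n/p$. Hence both radii tend to 1 in probability, and each of their fixed nonnegative moments tends to 1. In particular, $X=RW$ with a scalar $R\to1$ in probability.

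**Fisher information and (D2).** We have
$$\nabla\varphi(X)=N(X)^{q-1}\psi(\Theta),\qquad\psi(W)=N(W)^{p-1}\psi(\Theta).$$
So $\nabla\varphi(X)=(1+o_P(1))\psi(W)$, and the law of large numbers gives $\|\nabla\varphi(X)\|_2^2/n\to J$ in probability. Independence of $\Theta$ from the radii also gives $\mathbb E\|\nabla\varphi(X)\|_2^2/n\to J$. The Fisher information is invariant under sign changes and permutations of coordinates, so it is a scalar matrix, equal to $(J+o(1))I$. Rescaling the noise by $b_n$ divides the score by $b_n$. This proves (D2) and $\mathcal I_n=(1+o(1))I$.

**Verification of (D1).** Consider the remainder
$$\rho(w,h)=\frac{|w+h|^p-|w|^p}{p}-h\psi(w)=\int_0^h\big(\psi(w+y)-\psi(w)\big)\,dy.$$
Since $\psi$ is nondecreasing, $0\le\rho(w,h)\le h(\psi(w+h)-\psi(w))$. Dominated convergence gives $\mathbb E\rho(W_1,h)^2=o(h^2)$ as $h\to0$. Differentiating the density of $W_1+y$ gives
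$$\frac d{dy}\,\mathbb E\psi(W_1+y)=\mathbb E\big[\psi(W_1+y)\psi(W_1)\big]\to J\qquad(y\to0).$$
Hence $\mathbb E\rho(W_1,h)=Jh^2/2+o(h^2)$. Both estimates include the case $p=1$.

Let $u=u_n$ satisfy $J\|u\|_2^2\to1$ and $\|u\|_\infty\to0$. For each fixed $r>0$, Chebyshev's inequality gives
$$\Lambda(r):=\sum_i\rho(W_i,ru_i)=r^2/2+o_P(1).$$
The function $\Lambda$ is nondecreasing on $(0,\infty)$, so $\Lambda(1/R)=\frac12+o_P(1)$. Since $u^T\psi(W)$ has bounded second moment,
$$\Delta:=\frac{\|X+u\|_p^p-\|X\|_p^p}{p}=R^{p-1}u^T\psi(W)+R^p\Lambda(1/R)=u^T\nabla\varphi(X)+\tfrac12+o_P(1).$$
In particular, $\Delta$ is bounded in probability. Since $N(X+u)^p=N(X)^p+p\Delta/n$, the mean value theorem yields
$$\varphi(X+u)-\varphi(X)=(1+o_P(1))\Delta=u^T\nabla\varphi(X)+\tfrac12+o_P(1). \tag{9}$$

Now return to $\varphi_n=\varphi(\cdot/b_n)$. By Lemma 4.1 and the formula $\mathbb E_v\sum_iv_i^4=3/(n+2)$, there are sets of directions of measure tending to 1 on which $\|H_v-\Phi\|_{L^2}$ and $\|v\|_\infty$ tend to zero uniformly. Along any sequence of directions from these sets, (9) with $u=v/b_n$ gives
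$$L_v-\tfrac12v^T\mathcal I_nv=v^TY_n+o_P(1).$$
Both $L_v-\frac12v^T\mathcal I_nv$ and $v^TY_n$ therefore converge in law to $N(0,1)$, so their KS distance tends to zero. The sequence was arbitrary, which proves (D1). $\square$
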